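# Inference for Interactions after Main Effect Screening in Ultra-High Dimensional Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage methods choose main effects from a large pool and then fit interactions among the chosen variables on the same data. We determine what the first stage does to the textbook tests and intervals of the second. The predictors are jointly normal with unknown covariance. The first stage may be any rule that sees the data only through sample means and covariances, such as forward selection or the lasso tuned by BIC.

For a quadratic model with normal errors, the ordinary $t$ test of a zero interaction is exact after selection, in finite samples and for every dimension $p$, whenever the selected set contains the variables that appear in second-order terms. We then drop the quadratic model and the requirement that screening succeed, and assume neither sparsity nor heredity. Under moment conditions, with independent errors having a regular density, the first stage costs at most one degree of freedom: replacing 1.96 by 2.45 gives an asymptotically valid 95% interval for an interaction coefficient of the selected working model. This second result requires $m^2+m\log p\le n^{\xi}$ with $\xi<1/2$, where $m$ bounds the number of selected variables. The exponent $1/2$ cannot be raised. The main tool is a central limit theorem conditional on the entire sample covariance matrix.

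**Keywords:** Conditional central limit theorem; Forward selection; Interaction; Post-selection inference; Two-stage methods

## 1 Introduction

When the number of predictors $p$ far exceeds the sample size $n$, the quadratic model

$$Y=\beta_0+\sum_{j}\beta_jX_j+\sum_{j\le k}\beta_{jk}X_jX_k+\varepsilon \tag{1.1}$$

has too many terms to be examined at once. A common remedy is *two-stage* analysis. Stage 1 selects variables with a linear working model, and Stage 2 fits their products. Hao and Zhang (2014) justified this practice for their forward selection procedure iFORT by proving sure screening under normality and strong heredity. Their argument rests on the fact that linear and second-order terms are uncorrelated in a normal design. Hao, Feng and Zhang (2018) proved selection consistency for a lasso first stage.

Sure screening does not say which of the fitted interactions should be believed. Stage 1 may have compared exponentially many models using the same responses, and its effect on the main effects is severe: a pure noise variable can emerge with a $t$ statistic near $\sqrt{2\log p}$. It is natural to distrust the statistics of its products as well.

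Three general remedies are available. *Sample splitting* (Wasserman & Roeder, 2009; Wu et al., 2010) gives each stage only part of the data. *Simultaneous inference* (Berk et al., 2013) protects against all selection rules with a critical value that grows with $p$. *Selective inference* (Fithian et al., 2014; Lee et al., 2016) conditions on a selection event that has to be worked out for each algorithm. Huang et al. (2025) develop this approach for interactions after a sparse additive fit, and report that unadjusted inference fails in that setting.

The closest earlier work asks when no adjustment is needed. Kooperberg and LeBlanc (2008) and Dai et al. (2012) use asymptotic independence between a marginal screening statistic and an interaction statistic. Duan et al. (2022) and Jonker et al. (2024) study error control for such procedures in high dimensions. These results concern first stages that threshold individual test statistics. They do not treat an unrestricted joint search over main effects.

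In this article we treat every first stage based on sample means and covariances, for normal predictors with unknown covariance. There are three contributions.

1. Under (1.1) with normal errors, unadjusted tests of interactions are **exact** after selection, for every $p$, provided that the interacting variables have been retained (Theorem 1).
2. For a general regression function, and whether or not screening succeeds, intervals for the interactions of the selected working model need only a **constant** critical value (Theorem 2). This assumes moment and error density conditions, and a growth condition that reads $\log p=O(n^{\xi})$, $\xi<1/2$, for selected sets of bounded size. The exponent is sharp (Proposition 1).
3. Under the same kind of conditions, selection biases a sample average only through its projection on quadratic polynomials of the observation (Theorem 3).

Theorem 1 builds on the classical idea that tests may adapt to a total cross-product matrix (Läuter, 1996), and on conditioning on sufficient statistics as in Fithian et al. (2014). Conditional limit theorems for a fixed statistic in fixed dimension are also classical (Holst, 1981). In Theorem 3 the conditioning variable can have exponentially many coordinates, and the statistic is chosen after seeing it.

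Section 2 describes the procedure, and Section 3 states its properties. Section 4 gives the general limit theorem, and Section 5 concludes. Proofs are in the Appendices.

## 2 Methodology

### 2.1 Model Setup and Notations

We observe $n$ IID copies $(\mathbf x_i,Y_i)$ of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\dots,X_p)^\top$ and

$$Y=F(\mathbf x)+\varepsilon,\qquad E\varepsilon=0,\qquad \mathrm{Var}(\varepsilon)=\sigma^2>0. \tag{2.1}$$

Write $\mathbf X$ for the design matrix and $\mathbf Y,\mathbf F,\boldsymbol\varepsilon$ for the corresponding vectors. The sample means and covariances are collected in

$$\mathbf T=[\mathbf 1,\mathbf X,\mathbf Y]^\top[\mathbf 1,\mathbf X,\mathbf Y].$$

Let $\mathcal G$ be the $\sigma$-field generated by $\mathbf T$ and an independent random seed. A *first stage* is any $\mathcal G$-measurable nonempty set $\hat{\mathcal M}\subset\{1,\dots,p\}$.

For a set $\mathcal M$, the *working model* regresses $Y$ by least squares on $1$, $X_j$ and $X_jX_k$ for $j\le k$ in $\mathcal M$. It has $d_{\mathcal M}=\binom{|\mathcal M|+2}{2}$ terms, and we always require $d_{\mathcal M}<n$. Let $\hat\beta_{jk}$ be the fitted coefficient of $X_jX_k$, let $\hat\sigma^2$ be the residual mean square, and let $\hat\sigma v_{jk}$ be the usual standard error. Put $t_{jk}=\hat\beta_{jk}/(\hat\sigma v_{jk})$.

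The *working coefficient* $b_{jk}$ is the value of $\hat\beta_{jk}$ obtained when $\mathbf F$ replaces $\mathbf Y$. It is the target used by Berk et al. (2013) and Lee et al. (2016). It equals $\beta_{jk}$ if (1.1) holds and $\mathcal M$ contains all relevant variables.

### 2.2 Two-Stage Inference

**Stage 1:** Choose $\hat{\mathcal M}$ using all $n$ observations.

**Stage 2:** Fit the working model on $\hat{\mathcal M}$ to the same observations. Test interactions by their ordinary $t$ statistics, and report the intervals

$$\hat\beta_{jk}\pm\hat\sigma v_{jk}\sqrt{2\log(1/\alpha)}. \tag{2.2}$$

### 2.3 Computation and Practical Issues

Stage 2 is one least squares fit and needs no description of Stage 1. Admissible first stages include correlation screening, forward selection, best subset regression, the lasso and SCAD, with or without standardization. They may be tuned by AIC, BIC or extended BIC, and the analyst may run several of them and combine the results. Cross-validation, spline fits and the iFORM algorithm use more than $\mathbf T$ and are not covered.

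## 3 Theoretical Results

The following condition is in force throughout.

**(C1) Normal design:** $\mathbf x\sim N(\mathbf 0,\Sigma)$ with $\Sigma$ nonsingular, and $\varepsilon$ is independent of $\mathbf x$.

No bound is placed on the eigenvalues of $\Sigma$.

### 3.1 Exact Tests after Screening

Under (1.1), let $\mathcal S$ be the set of variables that appear in a nonzero second-order term.

**Theorem 1** (exactness). *Assume (C1) and (1.1) with normal errors. Fix $\mathcal M\supset\mathcal S$ with $d_{\mathcal M}<n$, and $j\le k$ in $\mathcal M$ with $\beta_{jk}=0$. Then $t_{jk}$ is independent of $\mathcal G$ and has the Student distribution with $n-d_{\mathcal M}$ degrees of freedom. In particular, it keeps this distribution given $\hat{\mathcal M}=\mathcal M$, for every first stage.*

*Likewise, the $F$ statistic for any set of zero second-order coefficients is independent of $\mathcal G$ and has its usual distribution.*

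Other interactions may be present and arbitrarily large. The main effects may be dense, and Stage 1 may miss any of those outside $\mathcal S$.

**Corollary 1** (familywise error). *Assume (C1) and (1.1) with normal errors, and test each second-order term of the selected model at level $\alpha/\binom{|\hat{\mathcal M}|+1}{2}$. The probability of rejecting some true hypothesis $\beta_{jk}=0$ is at most $\alpha+\mathbf P(\mathcal S\not\subset\hat{\mathcal M})$.*

This follows by conditioning on $\hat{\mathcal M}$ and applying Bonferroni's inequality.

**Remark 3.1:** The correction counts only the terms fitted at Stage 2. For iFORT, the term $\mathbf P(\mathcal S\not\subset\hat{\mathcal M})$ tends to zero under strong heredity and the conditions of Theorem 1 in Hao and Zhang (2014).

### 3.2 Intervals without a Screening Assumption

We now let $p$, $\Sigma$, $F$ and the first stage vary with $n$, subject to two further conditions.

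**(C2) Moments and error density:** $\sup_nE|F(\mathbf x)|^q<\infty$ for every $q$. The error has a fixed density that is bounded, continuous and positive, and all its moments are finite.

**(C3) Dimensionality:** $|\hat{\mathcal M}|\le m$, where $m^2+m\log p\le n^\xi$ for a constant $0<\xi<1/2$.

The condition on $F$ holds for all polynomials of bounded degree and bounded second moment, however many terms they have. It also holds for uniformly bounded functions.

**Theorem 2** (one degree of freedom). *Assume (C1)–(C3). Let $(j,k)$ be any $\mathcal G$-measurable pair in $\hat{\mathcal M}$, and compute all quantities in the selected working model. For $0<\alpha<1$ the following hold.*

*(a) The interval (2.2) covers $b_{jk}$ with probability at least $1-\alpha-o(1)$.*

*(b) With the ordinary normal quantile $z_{1-\alpha/2}$,*

$$\limsup_{n\to\infty}\mathbf P\big(|t_{jk}|>z_{1-\alpha/2},\ t_{jk}b_{jk}\le0\big)\le\alpha .$$

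*(c) We have $\hat\sigma=O_P(1)$ and $\sqrt n\,\omega\,v_{jk}\to1$ in probability. Here $\omega^2$ is the population residual variance of $X_jX_k$ on the other terms of the working model.*

Part (b) bounds false rejections and sign errors together. Part (c) says that $v_{jk}$ is asymptotically the same as for a model fixed in advance. At $\alpha=0.05$ the multiplier in (2.2) is 2.45, so the interval is 1.25 times the textbook length. Splitting the sample in half costs a factor $\sqrt2$ and also weakens Stage 1.

The proof shows that, given $\mathcal G$, the pivot $(\hat\beta_{jk}-b_{jk})/(\sigma v_{jk})$ is approximately distributed as

$$\rho\,\zeta_n+\sqrt{1-\rho^2}\,N_0,\qquad N_0\sim N(0,1). \tag{3.1}$$

Here $\zeta_n$ is a single asymptotically standard normal function of $\mathbf T$, common to all models and pairs. The factor $\rho$ is proportional to the standardized population coefficient of the selected interaction. Stage 1 can influence $\rho$, but (3.1) never exceeds $(\zeta_n^2+N_0^2)^{1/2}$ in absolute value. This is the source of the $\chi_2^2$ quantile $2\log(1/\alpha)$.

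**Remark 3.2:** Some widening is necessary for intervals. Take $p=3$, $\Sigma=I$, $F=X_1X_2$ and $\hat{\mathcal M}=\{1,2,3\}$. Report the pair $(1,2)$ if $|\zeta_n|>c$, and $(1,3)$ otherwise. By (3.1), the textbook interval undercovers when $c$ is a large constant.

**Remark 3.3:** The pair in Theorem 2 may not be chosen from the Stage 2 output. Drawing it uniformly from $\hat{\mathcal M}$ shows that the expected fraction of noncovering intervals is at most $\alpha+o(1)$. For bounded $m$, Bonferroni's inequality gives simultaneous intervals. If relevant variables are missed, $b_{jk}$ can differ from $\beta_{jk}$, and the theorem concerns $b_{jk}$ only.

### 3.3 Sharpness of the Dimension Condition

Normal errors permit any $p$ in Theorem 1. With skewed errors, Stage 1 creates spurious interactions once $\log p$ is of larger order than $\sqrt n$.

**Proposition 1.** *Assume (C1) and (C2) with $F=0$, $\Sigma=I$ and $E\varepsilon^3\ne0$. Suppose $\log p/\sqrt n\to\infty$ and $\log p/n\to0$. Let $\hat{\mathcal M}=\{j,k\}$ index the two largest values of $|\mathbf X_l^\top\mathbf Y|$. Then $b_{jk}=0$, but*

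$$|t_{jk}|=(1+o_P(1))\,\frac{2|E\varepsilon^3|}{\sigma^3}\,\frac{\log p}{\sqrt n}.$$

No constant critical value can therefore be valid under (C3) with $\xi>1/2$.

## 4 Extension to General Second-Stage Statistics

Let $\mathcal Q$ be the space of polynomials of degree at most two in $(\mathbf x,Y)$. Let $\Pi$ be the orthogonal projection onto $\mathcal Q$ under the law of one observation.

**Theorem 3** (conditional central limit theorem). *Assume (C1) and (C2). Let $\{\psi_a:a\in\mathcal A\}$ be functions of one observation, possibly depending on $n$, with $\sup_{n,a}E|\psi_a|^q<\infty$ for every $q$. Suppose $\log|\mathcal A|=O(n^\xi)$ for some $0<\xi<1/2$. Put*

$$S_a=n^{-1/2}\sum_{i=1}^n(\psi_a-\Pi\psi_a)(\mathbf x_i,Y_i),\qquad s_a^2=E(\psi_a-\Pi\psi_a)^2 .$$

*Then, for every $\mathcal G$-measurable $\hat a\in\mathcal A$ and every real $t$,*

$$E\left|E\big(e^{\mathrm itS_{\hat a}}\mid\mathcal G\big)-e^{-t^2s_{\hat a}^2/2}\right|\to0 .$$

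The sample sum of $\Pi\psi_a$ is a function of $\mathbf T$, so Stage 1 can exploit it fully. Theorem 3 says that the rest behaves as it would on fresh data. This is so even when $p>n$, where $\mathbf T$ determines the whole data matrix up to a rotation of its rows.

## 5 Discussion

For normal predictors, a least squares search over main effects does little harm to inference on interactions. With normal errors and successful screening in a quadratic model, the tests need no adjustment. Under (C2) and (C3), a fixed widening protects intervals for the working coefficients against every such search.

Normality of the design enters both arguments through rotation invariance, and we make no claim for discrete predictors such as genotypes. It remains open whether particular first stages have the same property when only the third moments of the design vanish. Other open questions are simultaneous coverage in Theorem 2 for growing $m$, and inference after iFORM.

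## Appendix A. The Cross-Product Matrix

Assume (C1) and (C2). Constants may depend on the error density, the moment bounds and fixed exponents. They do not otherwise depend on $n$, $p$, $\Sigma$, $F$ or the first stage. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$.

Let $\mu$ be the law of $z_i=(\Sigma^{-1/2}\mathbf x_i,Y_i)$, and let $\gamma$ be the standard normal law on $\mathbb R^{p+1}$. We write $\|\cdot\|_q$ for norms under the model, and $\|\cdot\|_{q,\gamma}$ when the observations have law $\gamma$.

The density $L=d\mu/d\gamma$ is the error density at $y-F(\mathbf x)$ divided by the standard normal density at $y$. Hence $\log L\le C+y^2/2$, and $L$ is bounded away from zero where $|y|$ and $|F|$ are bounded. Consequently

$$\|\log_+L\|_q\le C_q\ \text{ for all }q,\qquad \gamma(L<c_0)\le\delta, \tag{A.1}$$

where $\delta$ is a small absolute constant chosen below and $c_0=c_0(\delta)\in(0,1)$. Put $E_0=\{L\ge c_0\}$.

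For an index set $I$, let $T_I=\sum_{i\in I}(z_i,z_iz_i^\top)$, and write $T_r=T_{\{1,\dots,r\}}$. Then $T_n$ and $\mathbf T$ determine each other. For a finite signed measure $\lambda$, let $\hat\lambda$ be its image under $z\mapsto(z,zz^\top)$. Products of measures on the image space denote convolutions, so $T_n$ has law $\hat\mu^n$. The total variation norm $\|\cdot\|_{TV}$ is submultiplicative.

Define $\mathsf R_rf=E_\gamma\{f(z_1)\mid T_r\}$. It is the density of $\hat\gamma^{r-1}\widehat{f\gamma}$ with respect to $\hat\gamma^r$. Let $\mathbf Z$ have rows $z_1,\dots,z_r$. The statistic $T_r$ is a maximal invariant for left multiplication of $\mathbf Z$ by orthogonal matrices fixing $\mathbf 1$. Averaging over that group gives

$$\mathsf R_rf=E_{\mathbf v}f(\mathbf Z^\top\mathbf v),\qquad \mathbf v=r^{-1}\mathbf 1+(1-r^{-1})^{1/2}\mathbf u, \tag{A.2}$$

where $\mathbf u$ is uniform on the unit sphere of $\mathbf 1^\perp$. For $r=1$ take $\mathbf v=1$.

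Let $\tau$ be the inner product of two independent copies of $\mathbf v$. Then $\tau-1/r$ is symmetric, and $\sqrt r\,\tau$ is sub-Gaussian with an absolute constant. Thus $0\le E\tau^j\le C_jr^{-\lceil j/2\rceil}$. If $f_j$ denotes the Hermite component of $f$ of degree $j$, then (A.2) and Mehler's formula give

$$\|\mathsf R_rf\|_{2,\gamma}^2=\sum_jE(\tau^j)\,\|f_j\|_{2,\gamma}^2. \tag{A.3}$$

We also use hypercontractivity (Nelson, 1973): $\sum_jt^j\|f_j\|_{2,\gamma}^2\le\|f\|_{1+t,\gamma}^2$ for $0<t\le1$. It implies that all $L^q(\gamma)$ norms, $1\le q<\infty$, are equivalent on polynomials of bounded degree, uniformly in the dimension. It also implies that quadratic polynomials are sub-exponential.

**Lemma 1.** *There is an absolute constant $C$ with the following properties.*

*(i) If $f\in L^2(\gamma)$ is orthogonal to all polynomials of degree at most four, then $\|\mathsf R_rf\|_{1,\gamma}\le Cr^{-3/2}\|f\|_{2,\gamma}$.*

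*(ii) If $\int|f|(1+\log_+|f|)^2d\gamma\le B$ and $\int fu\,d\gamma=0$ for all $u\in\mathcal Q$, then $\|\mathsf R_rf\|_{1,\gamma}\le C(1+B)/r$.*

*Proof.* Part (i) follows from (A.3), because $E\tau^5\le Cr^{-3}$ and $E\tau^j\le E\tau^6\le Cr^{-3}$ for $j\ge6$.

For (ii), first let $\|g\|_{1,\gamma}\le1$ and $|g|\le e^{2\ell}$, where $\ell\ge1$. We claim that

$$\|\mathsf R_r(g-g_0-g_1-g_2)\|_{1,\gamma}\le C\ell^2/r. \tag{A.4}$$

Hypercontractivity gives $\sum_jt^j\|g_j\|_{2,\gamma}^2\le e^{4\ell t}$. Taking $t=1/\ell$ yields $\|g_j\|_{2,\gamma}^2\le e^4\ell^j$. Taking $t=\max(|\tau|,1/\ell)$ yields

$$\sum_{j\ge4}|\tau|^j\|g_j\|_{2,\gamma}^2\le\ell^4\tau^4e^{4+4\ell|\tau|}.$$

If $\ell\le\sqrt r$, the right side has expectation at most $C\ell^4/r^2$. The term $j=3$ of (A.3) is at most $C\ell^3/r^2$, so (A.4) holds. If $\ell>\sqrt r$, the left side of (A.4) is at most

$$1+\sum_{j\le2}(E\tau^j)^{1/2}\|g_j\|_{2,\gamma}\le C(1+\ell/\sqrt r)\le C\ell^2/r.$$

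Now let $f^{(\ell)}=f\,1\{\ell-1\le\log_+|f|<\ell\}$ and $c_\ell=\|f^{(\ell)}\|_{1,\gamma}+e^{-\ell}$ for integers $\ell\ge1$. Inequality (A.4) applies to $f^{(\ell)}/c_\ell$, and $\sum_\ell c_\ell\ell^2\le C(1+B)$. The components of degree at most two of the $f^{(\ell)}$ sum to zero by hypothesis. Summing over $\ell$ proves (ii). ∎

For a polynomial $u$ of degree at most four, we have $\|u\|_{2,\gamma}\le C\|u\|_{1,\gamma}$ and $\int_{E_0^c}|u|\,d\gamma\le\sqrt\delta\,\|u\|_{2,\gamma}$. For small $\delta$ it follows, with $C$ absolute, that

$$\|u\|_{2,\gamma}\le C\int_{E_0}|u|\,d\gamma,\qquad \int_{E_0^c}|u|\,d\gamma\le C\sqrt\delta\int_{E_0}|u|\,d\gamma. \tag{A.5}$$

**Lemma 2.** *For $u\in\mathcal Q$ and $q\ge2$, we have $\|u\|_q\le C_q\|u\|_{2,\gamma}\le C_q'\|u\|_2$.*

*Proof.* The second inequality follows from (A.5), since $L\ge c_0$ on $E_0$. For the first, let $\|u\|_{2,\gamma}=1$ and take a large absolute constant $C$. At each point, either $|u|\le C\log_+L$ or $L\le e^{|u|/C}$. Hence

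$$\|u\|_q^q\le C^q\|\log_+L\|_q^q+\int|u|^qe^{|u|/C}d\gamma,$$

which is bounded. ∎

The next lemma shows that $T_n$ behaves as if part of the sample were exactly Gaussian. Passing to a law with a Gaussian component and the same first four moments is a device from random matrix theory; see Tao and Vu (2012). Here the component is a mixture component.

**Lemma 3.** *For all integers $n,r\ge1$, there are signed measures $\lambda,\lambda'$ such that*

$$\hat\mu^n=\hat\gamma^r\lambda+\lambda',\qquad\|\lambda\|_{TV}\le2,\qquad\|\lambda'\|_{TV}\le2e^{-cn/r}.$$

*Proof.* Regard the polynomials of degree at most four as a subspace of $L^1(E_0,\gamma)$. By (A.5), the functional $u\mapsto-\int_{E_0^c}u\,d\gamma$ has norm at most $C\sqrt\delta$ on this subspace. The Hahn–Banach theorem represents it by a function $h$ on $E_0$ with $|h|\le C\sqrt\delta\le1$. Set $h=1$ on $E_0^c$. Then $h$ is $\gamma$-orthogonal to these polynomials, and $\|h\|_{2,\gamma}\le C\sqrt\delta$.

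Put $\pi=c_0/2$ and $\nu=(L+\pi h)\gamma$. This is a probability measure with $\nu\ge\pi\gamma$. Among $i$ draws from $\nu$, a $\mathrm{Bin}(i,\pi)$ number can therefore be taken to be Gaussian. Telescoping, and using $\sum_{i\ge0}\mathbf P\{\mathrm{Bin}(i,\pi)=j\}=1/\pi$, we obtain for every $N$

$$\|\hat\nu^N-\hat\mu^N\|_{TV}\le\pi\sum_{i\ge0}\|\hat\nu^i\,\widehat{h\gamma}\|_{TV}\le\sum_{j\ge0}\|\mathsf R_{j+1}h\|_{1,\gamma}\le C\sqrt\delta .$$

The last step is Lemma 1(i). Fix $\delta$ so that this bound is at most $1/4$.

Choose $N\le Cr$ with $\mathbf P\{\mathrm{Bin}(N,\pi)<r\}\le1/4$. Then $\hat\mu^N=\hat\gamma^r\lambda_0+\lambda_1$, where $\|\lambda_0\|_{TV}\le1$ and $\|\lambda_1\|_{TV}\le1/2$. With $J=\lfloor n/N\rfloor$,

$$\hat\mu^{JN}=\hat\gamma^r\lambda_0\sum_{j=0}^{J-1}\hat\mu^{N(J-1-j)}\lambda_1^j+\lambda_1^J .$$

The sum has norm at most $2$, and $\|\lambda_1^J\|_{TV}\le2^{-J}$. Convolving with $\hat\mu^{n-JN}$ finishes the proof. ∎

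**Lemma 4.** *Let $\log|\mathcal A|\le\sqrt n$, let $\hat a\in\mathcal A$ be $\mathcal G$-measurable, and let $B_a$ be sets such that $\max_a\mu(B_a)$ is negligible. Then $\mathbf P(z_i\in B_{\hat a}\text{ for some }i\le n)$ is negligible.*

*Proof.* By exchangeability it suffices to treat $i=1$. Fix the seed. Put $\ell=n^{0.01}$, $r=\lceil n^{0.9}\rceil$, $q=\lceil\sqrt n\rceil$ and $f_a=L\,1_{B_a}1\{L\le e^\ell\}$. By (A.1), $\mu(L>e^\ell)$ is negligible.

Apply Lemma 3 to the law of $T_{\{2,\dots,n\}}$, with $r-1$ Gaussian rows. Up to negligible terms, $\mathbf P(z_1\in B_{\hat a})$ is at most

$$2\sup_wE_\gamma\sum_a1\{\hat a(T_r+w)=a\}f_a(z_1)\le2E_\gamma\max_a\mathsf R_rf_a\le6\max_a\|\mathsf R_rf_a\|_{q,\gamma}.$$

By (A.2), $\|\mathsf R_rf_a\|_{q,\gamma}^q=E\prod_{l\le q}f_a(\mathbf Z^\top\mathbf v_l)$ for independent copies $\mathbf v_l$ of $\mathbf v$. Their Gram matrix is $r^{-1}\mathbf{11}^\top+(1-r^{-1})\mathbf U^\top\mathbf U$, where $\mathbf U$ has columns $\mathbf u_l$. Represent the $\mathbf u_l$ as normalized Gaussian vectors. Gaussian concentration with deviation $n^{0.4}$ gives $\|\mathbf U\|\le1+O(n^{-0.05})$ outside an event of probability at most $\exp(-n^{0.7})$. Outside that event, the Gram matrix is at most $(1+1/\ell)I$ for large $n$.

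We use Theorem 1 of Chen et al. (2015). If standard normal vectors $G_l$ are jointly normal with joint covariance at most $sI$, then $E\prod_lg_l(G_l)\le\prod_l\|g_l\|_{s,\gamma}$ for nonnegative $g_l$. Applying it given the $\mathbf v_l$, we get

$$\|\mathsf R_rf_a\|_{q,\gamma}\le\|f_a\|_{1+1/\ell,\gamma}+\exp(\ell-n^{0.7}/q).$$

Both terms are negligible, the first because $\int f_a^{1+1/\ell}d\gamma\le e\,\mu(B_a)$. ∎

**Lemma 5.** *Fix $0<\epsilon<1/2$ and put $N=\lceil n^\epsilon\rceil$. Suppose $\Pi\psi=0$ and $\|\psi\|_q\le C_q$ for all $q$. Then there is a symmetric kernel $K(z_1,\dots,z_N)$ such that*

$$|K|\le2N^2,\qquad E(K\mid T_N)=0,\qquad\|E(K\mid z_1)-\psi(z_1)\|_2\le Cn^{-2}.$$

*Proof.* Write $\bar g=E\{g(z_1)\mid T_N\}$ and $\mathsf Ag(z)=N\,E(\bar g\mid z_1=z)$. In $L^2(\mu)$ we have $\langle\mathsf Ag,\phi\rangle=N\,E(\bar g\bar\phi)$. For $u\in\mathcal Q$, $N\bar u=\sum_{i\le N}u(z_i)$. Hence $\Pi g=0$ implies $\Pi\mathsf Ag=0$. We claim that, for such $g$ and $q\ge2$,

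$$\|\mathsf Ag\|_q\le C_qN^{-1/4}\|g\|_{7q}. \tag{A.6}$$

Let a prime denote the conjugate exponent. Take a bounded $\phi_0$ with $\|\phi_0\|_{q'}\le1$, and put $\phi=\phi_0-\Pi\phi_0$. Lemma 2 and duality give $\|\Pi\phi_0\|_2\le C$, so $\|\phi\|_{q'}\le C$. By Hölder's inequality and (A.1), $\phi L$ satisfies the hypotheses of Lemma 1(ii) with bounded $B$. Lemma 3 with $r=\lceil N^{7/8}\rceil$ now gives

$$\|\bar\phi\|_1=\|\hat\mu^{N-1}\widehat{\phi\mu}\|_{TV}\le CN^{-7/8}.$$

Interpolating with $\|\bar\phi\|_{q'}\le C$, with weights $6/7$ and $1/7$, gives $\|\bar\phi\|_{(7q)'}\le CN^{-3/4}$.

Since $g$ has mean zero, Jensen's inequality and the Marcinkiewicz–Zygmund inequality give

$$\|\bar g\|_{7q}\le\Big\|N^{-1}\sum_{i\le N}g(z_i)\Big\|_{7q}\le CN^{-1/2}\|g\|_{7q}.$$

As $\langle\mathsf Ag,\phi_0\rangle=N\,E(\bar g\bar\phi)$, Hölder's inequality proves (A.6).

Let $J=\lceil8/\epsilon\rceil$ and $g=\sum_{j=0}^{J-1}\mathsf A^j\psi$. By (A.6), every moment of $g$ is bounded, and

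$$\|g-\mathsf Ag-\psi\|_2=\|\mathsf A^J\psi\|_2\le Cn^{-2}.$$

Put $g^*=g\,1\{|g|\le N\}$ and

$$K=\sum_{i\le N}g^*(z_i)-E\Big\{\sum_{i\le N}g^*(z_i)\,\Big|\,T_N\Big\}.$$

The first two properties are immediate. Moreover, $E(K\mid z_1)=g^*(z_1)+(N-1)Eg^*-\mathsf Ag^*(z_1)$. The third property follows because $\|g-g^*\|_2$ is negligible, $Eg=0$, and $\mathsf A$ has norm at most $N$ on $L^2(\mu)$. ∎

## Appendix B. Proof of Theorem 3

We approximate $S_a$ by a U-statistic whose terms have conditional mean zero given $\mathcal G$. We then derive a differential equation for the conditional characteristic function, in the manner of Tikhomirov (1980).

By Lemma 2 we may replace $\psi_a$ by $\psi_a-\Pi\psi_a$. Choose $\epsilon>0$ with $5\epsilon<1/2-\xi$, and put $N=\lceil n^\epsilon\rceil$. Define

$$\psi_a^*=\psi_a1\{|\psi_a|\le N\},\qquad S_a^*=n^{-1/2}\sum_i\psi_a^*(z_i).$$

By Lemma 4, $S_{\hat a}=S_{\hat a}^*$ with probability tending to one.

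Let $K_a$ be the kernel from Lemma 5, and put $\kappa_a(z)=E(K_a\mid z_1=z)$. For $|I|=N$, let $K_{a,I}$ be the kernel evaluated on the observations in $I$, and let $\Psi_{a,I}=\sum_{i\in I}\psi_a^*(z_i)$. With averages taken over all such $I$, set

$$U_a=\frac{\sqrt n}{N}\operatorname{avg}_IK_{a,I},\qquad W_a=\frac1N\operatorname{avg}_IK_{a,I}\Psi_{a,I}.$$

**Step 1: uniform approximations.** We show that

$$E\max_a|S_a^*-U_a|\to0,\qquad E\max_a|W_a-s_a^2|\to0. \tag{B.1}$$

The kernel $K_{a,I}-\sum_{i\in I}\kappa_a(z_i)$ is bounded by $CN^3$ and has conditional mean zero given any one observation. Let $V_a$ be its average over $I$, and let $D_1,\dots,D_n$ be the martingale differences of $V_a$.

Only sets containing $i$ contribute to $D_i$. Given $z_i$, the variable $D_i$ has mean zero. Changing one earlier observation changes it by at most $CN^3(N/n)^2$. The bounded differences inequality therefore gives $\|D_i\|_q\le C\sqrt{qn}\,N^5/n^2$ for all $q\ge2$, with $C$ independent of $q$.

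Martingale differences satisfy $\|\sum_iD_i\|_q^2\le(q-1)\sum_i\|D_i\|_q^2$ (Rio, 2009). Hence $\|V_a\|_q\le CqN^5/n$. Taking $q=2+\log|\mathcal A|$ gives

$$E\max_a\Big|U_a-n^{-1/2}\sum_i\kappa_a(z_i)\Big|\le CN^4n^{\xi-1/2}\to0.$$

The function $\psi_a^*-\kappa_a$ is bounded by $3N^2$ and has $L^2$ norm $O(n^{-2})$. By Bernstein's inequality, the expected maximum over $a$ of the absolute value of its normalized sum is $O(N^2n^{\xi-1/2})$. This proves the first half of (B.1).

Next, $EW_a=\langle\kappa_a,\psi_a^*\rangle=s_a^2+O(n^{-2})$. Changing one observation changes $W_a$ by at most $CN^4/n$. Thus $E\max_a|W_a-EW_a|\le CN^4n^{(\xi-1)/2}\to0$, which proves the second half.

**Step 2: the differential equation.** Fix $a$ and $I$. Given $T_I$, the observations outside $I$ and the seed, the variable $K_{a,I}$ has mean zero. This information determines both $\mathcal G$ and $S_a^*-\Psi_{a,I}/\sqrt n$. Hence

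$$E\big[K_{a,I}\exp\{\mathrm it(S_a^*-\Psi_{a,I}/\sqrt n)\}\mid\mathcal G\big]=0.$$

Since $\hat a$ is $\mathcal G$-measurable, the identity also holds with $a=\hat a$. We now drop that subscript. Expanding $1-\exp(-\mathrm it\Psi_I/\sqrt n)$ to first order, with $|K_I|\le2N^2$ and $|\Psi_I|\le N^2$, and averaging over $I$ gives

$$E(Ue^{\mathrm itS^*}\mid\mathcal G)=\mathrm it\,E(We^{\mathrm itS^*}\mid\mathcal G)+O(t^2N^5/\sqrt n).$$

Let $\chi(t)=E(e^{\mathrm itS^*}\mid\mathcal G)$. By (B.1), there is a random variable $\delta_n$, free of $t$, with $E\delta_n\to0$ and

$$|\chi'(t)+ts_{\hat a}^2\chi(t)|\le(1+t^2)\delta_n.$$

Integrating from $\chi(0)=1$ gives $|\chi(t)-e^{-t^2s_{\hat a}^2/2}|\le|t|(1+t^2)\delta_n$. ∎

## Appendix C. Proofs of Theorems 1 and 2 and Proposition 1

### Proof of Theorem 1

By normality, $\mathbf x_{\mathcal M^c}$ is a linear function of $\mathbf x_{\mathcal M}$ plus an independent normal vector. Since $\mathcal M\supset\mathcal S$, it follows that $Y=f(\mathbf x_{\mathcal M})+e$. Here $f$ is quadratic with the same second-order coefficients as (1.1), and $e$ is centered normal and independent of $\mathbf x_{\mathcal M}$. Regressing that normal vector on $e$ gives, in matrix form,

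$$\mathbf Y=\mathbf f+\mathbf e,\qquad\mathbf X_{\mathcal M^c}=\mathbf X_{\mathcal M}\mathbf B+\mathbf e\,\mathbf c^\top+\mathbf G.$$

The coefficients $\mathbf B$ and $\mathbf c$ are deterministic. The matrix $\mathbf G$ has IID centered normal rows and is independent of $(\mathbf X_{\mathcal M},\mathbf e)$.

Put $\mathbf V=[\mathbf 1,\mathbf X_{\mathcal M},\mathbf f,\mathbf e]$. Then $\mathbf T$ is a fixed function of the cross-product matrix of $[\mathbf V,\mathbf G]$. Two values of $\mathbf V$ with the same $\mathbf V^\top\mathbf V$ differ by left multiplication by an orthogonal matrix, and such a multiplication preserves the law of $\mathbf G$. Therefore the law of $\mathbf T$ given $(\mathbf X_{\mathcal M},\mathbf e)$ depends only on $\mathbf V^\top\mathbf V$.

The columns of the working model are linearly independent almost surely. Let $P_0$ project onto those that are not being tested. The tested coefficients vanish, so the range of $P_0$ contains $\mathbf 1$, $\mathbf X_{\mathcal M}$ and $\mathbf f$. Hence $\mathbf V^\top\mathbf V$ is a function of

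$$\mathbf X_{\mathcal M},\qquad P_0\mathbf e,\qquad\|(I-P_0)\mathbf e\|.$$

Given these three quantities, the direction of $(I-P_0)\mathbf Y=(I-P_0)\mathbf e$ is uniform on the unit sphere of the range of $I-P_0$. By the preceding paragraph, it is therefore also uniform given $\mathbf X_{\mathcal M}$ and $\mathcal G$.

The $t$ and $F$ statistics are functions of $\mathbf X_{\mathcal M}$ and this direction. When the direction is uniform, they have their usual distributions for almost every $\mathbf X_{\mathcal M}$. ∎

### Proof of Theorem 2

Index the triples $(\mathcal M,j,k)$ with $|\mathcal M|\le m$ by $a\in\mathcal A$, and let $\hat a$ be the selected one. Put $\Lambda=n^\xi$. By (C3), both $\log|\mathcal A|$ and $d=d_{\mathcal M}$ are $O(\Lambda)$.

For each $a$, apply Gram–Schmidt in the population to the terms of the working model, with $X_jX_k$ last. Call the result $\boldsymbol\phi=(\phi_1,\dots,\phi_d)$. Put $H_a=\phi_d$ and $\theta_a=E(H_aF)$.

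At $a=\hat a$, let $\boldsymbol\Phi$ be the data matrix of $\phi_1,\dots,\phi_{d-1}$, and let $P_0$ project onto its columns. Let $\mathbf H$ be the data vector of $H_{\hat a}$, and let $\boldsymbol\eta$ be the unit vector along $(I-P_0)\mathbf H$. Partial regression gives

$$\hat\beta_{jk}/v_{jk}=\boldsymbol\eta^\top\mathbf Y,\qquad b_{jk}/v_{jk}=\boldsymbol\eta^\top\mathbf F,\qquad1/v_{jk}=\omega\|(I-P_0)\mathbf H\|. \tag{C.1}$$

**Step 1: linearization.** We first show that

$$\big\|n^{-1}[\boldsymbol\Phi,\mathbf H]^\top[\boldsymbol\Phi,\mathbf H]-I\big\|=o_P(1),$$

$$\|\boldsymbol\Phi^\top\mathbf H\|+\|\boldsymbol\Phi^\top\boldsymbol\varepsilon\|+|\mathbf H^\top\mathbf F-n\theta_{\hat a}|=O_P(\sqrt{n\Lambda}). \tag{C.2}$$

Take $\epsilon>0$ with $\xi+2\epsilon<1/2$. Let $B_a$ be the set where one of $|\phi_1|,\dots,|\phi_d|,|\varepsilon|,|F|$ exceeds $n^\epsilon$. Its probability is negligible, uniformly in $a$. By Lemma 4 we may multiply every summand by the indicator of $B_{\hat a}^c$. For fixed $a$, this truncation changes the means negligibly.

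For a unit vector $\mathbf c$, the truncated variable $(\mathbf c^\top\boldsymbol\phi)^2$ has bounded variance and is at most $dn^{2\epsilon}$. The truncated variables $(\mathbf c^\top\boldsymbol\phi)H_a$, $(\mathbf c^\top\boldsymbol\phi)\varepsilon$ and $H_aF$ have bounded variance and are at most $\sqrt d\,n^{2\epsilon}$ in absolute value.

Apply Bernstein's inequality, with a union bound over $\mathcal A$ and over $1/4$-nets of size at most $9^d$. The two kinds of sums deviate from their means by

$$O_P(\sqrt{n\Lambda}+\Lambda^2n^{2\epsilon})=o_P(n)\quad\text{and}\quad O_P(\sqrt{n\Lambda}+\Lambda^{3/2}n^{2\epsilon})=O_P(\sqrt{n\Lambda}),$$

respectively. This proves (C.2).

It follows that $\|P_0\mathbf H\|$ and $\|P_0\boldsymbol\varepsilon\|$ are $O_P(\sqrt\Lambda)$, and that $\|(I-P_0)\mathbf H\|=\sqrt n(1+o_P(1))$. Put $\Delta_n=\boldsymbol\eta^\top\boldsymbol\varepsilon/\sigma$, which equals $(\hat\beta_{jk}-b_{jk})/(\sigma v_{jk})$. Since $\Lambda=o(\sqrt n)$ and $\|\mathbf F\|=O_P(\sqrt n)$,

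$$\Delta_n=(1+o_P(1))\frac{\mathbf H^\top\boldsymbol\varepsilon}{\sigma\sqrt n}+o_P(1),\qquad\frac{\boldsymbol\eta^\top\mathbf F}{\sqrt n}=\theta_{\hat a}+o_P(1). \tag{C.3}$$

Part (c) follows from (C.1) and $\|\mathbf Y\|^2=O_P(n)$.

**Step 2: the projection has rank one.** The score $\psi_a=\varepsilon H_a/\sigma$ has unit variance and bounded moments. The function $H_a$ is orthogonal to affine functions of $\mathbf x_{\mathcal M}$. Because $E(\mathbf x\mid\mathbf x_{\mathcal M})$ is linear, it is orthogonal to every affine function $l(\mathbf x)$. This is the block structure in Lemma 1 of Hao and Zhang (2014). Hence, for any quadratic $u(\mathbf x)$,

$$E\{\psi_au(\mathbf x)\}=0,\qquad E\{\psi_aYl(\mathbf x)\}=\sigma E(H_al)=0,\qquad E(\psi_aY^2)=2\sigma\theta_a.$$

Every $\psi_a$ is thus orthogonal to the hyperplane of $\mathcal Q$ consisting of polynomials without a $Y^2$ term. Let $w\in\mathcal Q$ be a unit vector orthogonal to that hyperplane, and let $c_w$ be its coefficient of $Y^2$. Then

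$$\Pi\psi_a=\rho_aw,\qquad\rho_a=2\sigma c_w\theta_a,\qquad s_a^2=1-\rho_a^2.$$

By Lemma 2, $|c_w|\le\|w\|_{2,\gamma}\le C$, and $w$ has bounded moments. Also $Ew=0$. The variable $\zeta_n=n^{-1/2}\sum_iw(z_i)$ is $\mathcal G$-measurable, and it converges in law to $N(0,1)$ by Lyapunov's theorem.

**Step 3: the limit.** Every subsequence has a further subsequence along which $(\rho_{\hat a},\theta_{\hat a},\zeta_n)$ converges in law, to $(\rho,\theta,\zeta)$ say. Here $|\rho|\le\min(1,C|\theta|)$. Theorem 3 and (C.3) give the joint convergence

$$\Delta_n\Rightarrow\Delta=\rho\zeta+\sqrt{1-\rho^2}\,N_0,$$

where $N_0$ is standard normal and independent of $(\rho,\theta,\zeta)$.

Let $P$ project onto the full working model. Then $\|P\boldsymbol\varepsilon\|^2=\|P_0\boldsymbol\varepsilon\|^2+\sigma^2\Delta_n^2=O_P(\Lambda)$, so

$$\|(I-P)\mathbf Y\|^2\ge\|\boldsymbol\varepsilon\|^2-\|P\boldsymbol\varepsilon\|^2+2\boldsymbol\varepsilon^\top\mathbf F-2\|P\boldsymbol\varepsilon\|\,\|\mathbf F\|=n\sigma^2+o_P(n).$$

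Thus $\hat\sigma\ge\sigma-o_P(1)$. Since $\Delta^2\le\zeta^2+N_0^2$, the limiting noncoverage probability of (2.2) is at most $\mathbf P\{\chi_2^2\ge2\log(1/\alpha)\}=\alpha$. This proves (a).

On the event in (b), the product of $\boldsymbol\eta^\top\mathbf Y$ and $\boldsymbol\eta^\top\mathbf F$ is nonpositive. Hence

$$\sigma|\Delta_n|=|\boldsymbol\eta^\top\mathbf Y|+|\boldsymbol\eta^\top\mathbf F|.$$

On that event we therefore have $|\Delta_n|\ge z_{1-\alpha/2}-o_P(1)$ and, by (C.3), $|\theta_{\hat a}|=o_P(1)$. Its limiting probability is at most $\mathbf P(|\Delta|\ge z_{1-\alpha/2},\ \theta=0)$. When $\theta=0$ we have $\Delta=N_0$, so this is at most $\alpha$. ∎

### Proof of Proposition 1

Rescale so that $\sigma=1$. Given $\mathbf Y$, the variables $\mathbf X_l^\top\mathbf Y/\|\mathbf Y\|$ are IID standard normal. They are independent of the components of the columns orthogonal to $\mathbf Y$. The two selected columns can therefore be represented as $\mathbf G_l+a_l\mathbf Y$, $l=1,2$. Here $\mathbf G_1,\mathbf G_2$ are independent standard normal vectors, independent of $\mathbf Y$, and the random scalars $a_l$ satisfy

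$$|a_l|=(1+o_P(1))\sqrt{2\log p/n}.$$

The fitted coefficient is a smooth function of $\mathbf a=(a_1,a_2)$ and the sample moments of $(G_1,G_2,Y)$ of order at most four, near $\mathbf a=\mathbf 0$ and the population moments. Hence $\hat\beta_{jk}=B(\mathbf a)+O_P(n^{-1/2})$, where $B(\mathbf a)$ is the population coefficient for deterministic $\mathbf a$. By continuity, $\sqrt n\,\hat\sigma v_{jk}\to1$ in probability.

For deterministic $\mathbf a$, put $X_l=G_l+a_lY$. The residual of $Y$ on $(1,X_1,X_2)$ is

$$e=\frac{Y-a_1G_1-a_2G_2}{1+\|\mathbf a\|^2},\qquad\text{and}\qquad E(eX_lX_{l'})=\frac{a_la_{l'}\,E\varepsilon^3}{1+\|\mathbf a\|^2}.$$

After regression on $(1,X_1,X_2)$, the covariance matrix of $(X_1^2,X_1X_2,X_2^2)$ tends to $\mathrm{diag}(2,1,2)$ as $\mathbf a\to\mathbf 0$. Thus $B(\mathbf a)=a_1a_2E\varepsilon^3+o(\|\mathbf a\|^2)$. The result follows because $\log p/\sqrt n\to\infty$. ∎
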